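# Heavy-Tailed Neighbor Embedding Is Hierarchical Clustering up to a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a neighbor embedding can capture beyond a hierarchical clustering, for the Gromov-Wasserstein objective that reduces sample size and dimension together. For every input affinity, every number $n$ of prototypes and every dimension $d\ge3$, the optimal t-SNE loss is within $1.85$ nats of the loss of the best dendrogram. The worst-case cost of restricting the dimension is $\frac12\log n+O(1)$ on the line, $\log\log n+O(1)$ in the plane, and $\Theta(1/d)$ from dimension three on. For arbitrary decreasing kernels in $\mathbb R^d$, the largest advantage over dendrograms is $(\frac12+o(1))\,d\log d$. The advantage of a given kernel stays bounded over all dimensions exactly when that kernel is doubling.

## 1 Introduction

Clustering summarizes a dataset by groups, and dimensionality reduction (DR) summarizes it by coordinates. Van Assel, Vincent-Cuaz, Vayer, Flamary and Courty [1] placed both tasks in one problem, GW-DR. It matches an input affinity with the affinity of $n$ prototypes in $\mathbb R^d$ through a semi-relaxed Gromov-Wasserstein (GW) coupling. Their theorem concerns the clustering end of this interpolation, with the quadratic loss and an unconstrained target. Their visualizations use the Kullback-Leibler (KL) loss and the Student kernel of t-SNE [3]. Once both tasks share an objective, one can ask how much the coordinates add to the groups, and how this depends on $n$ and $d$.

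**Contributions.** We answer this question for the KL loss, with no assumption on the data. In Section 2, Theorem 1 shows that t-SNE in any dimension $d\ge3$ and dendrogram fitting have the same loss up to an absolute constant, for each coupling separately. Planar t-SNE is equivalent in the same sense to fitting a quadtree. In Section 3, we find the sharp cost of low dimension for all Student-type kernels (Theorem 2), bound what any other kernel can gain (Theorem 3), and characterize the kernels for which DR reduces to hierarchical clustering (Theorem 4). Section 4 describes the extremal inputs. Proofs are in the appendix.

## 2 Neighbor Embedding as Dendrogram Matching

**The GW-DR objective.** An *input* is a symmetric matrix $\mathbf C_X\in\mathbb R_+^{N\times N}$ with a positive probability vector $\mathbf h$. We fix the unit by requiring $\mathbf h^\top\mathbf C_X\mathbf h=1$, so that losses are in nats. A coupling is a matrix $\mathbf T\in\mathbb R_+^{N\times n}$ with $\mathbf T\mathbf 1=\mathbf h$. The loss of a target affinity $\overline{\mathbf C}$ is

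$$
\mathcal E(\overline{\mathbf C},\mathbf T)=\sum_{i,j,k,l}L_{\rm KL}\big([\mathbf C_X]_{ij},\overline C_{kl}\big)\,T_{ik}T_{jl},\qquad L_{\rm KL}(x,y)=x\log\frac xy-x+y .
$$

For a family $\mathcal K$ of $n\times n$ kernels, set

$$
\ell_{\mathcal K}(\mathbf T)=\inf_{\mathbf K\in\mathcal K,\ \mathbf a}\mathcal E\big(\operatorname{diag}(\mathbf a)\,\mathbf K\operatorname{diag}(\mathbf a),\mathbf T\big),\qquad \mathcal L_{\mathcal K}=\inf_{\mathbf T}\ell_{\mathcal K}(\mathbf T).
$$

The vector $\mathbf a$ normalizes the kernel. We optimize it, so that the normalization accounts for the weights of the prototypes. It ranges either over constant positive vectors, as in t-SNE, or over all positive vectors, which gives the Sinkhorn normalization of t-SNEkhorn [4]. All four theorems hold under either convention. Ordinary DR is the case $n=N$, $\mathbf T=\mathbf I/N$.

**Embeddings and dendrograms.** A *profile* is a nonincreasing function $\kappa:[0,\infty)\to(0,1]$ with $\kappa(0)=1$. We write $\kappa_\alpha(r)=(1+r^2)^{-\alpha}$, so t-SNE uses $\kappa_1$. We compare three families.

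- **Embeddings.** Here $K_{kl}=\kappa(\|z_k-z_l\|)$ with $z_k\in\mathbb R^d$. The losses are $\ell_d$ and $\mathcal L_d$, and $d=\infty$ means that the dimension is unrestricted.
- **Dendrograms.** These are the symmetric $\mathbf U\in(0,1]^{n\times n}$ with $U_{kk}=1$ and $U_{kl}\ge\min(U_{km},U_{ml})$. Equivalently, the relations $\{U_{kl}>t\}$, $t<1$, are nested partitions, and the affinity of two prototypes is the level at which they merge. The losses are $\ell_{\rm tree}$ and $\mathcal L_{\rm tree}$. They involve no profile and no dimension.
- **Regular $b$-ary dendrograms.** The prototypes sit at leaves, not necessarily distinct, of a complete $b$-ary tree. Then $U_{kl}=4^{-j}$, where $j$ is the height of their lowest common ancestor. The loss is $\ell_{{\rm tree}(b)}$.

**Theorem 1.** *Let $\kappa=\kappa_1$. The following hold for every input, every $n$ and every coupling $\mathbf T$, and hence also for the optimal values $\mathcal L$.*

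*(i) We have $\ell_\infty\le\ell_{\rm tree}\le\ell_\infty+1.85$. For $d\ge3$ we have $\ell_\infty\le\ell_d\le\ell_\infty+\min\{0.73,\frac1{d-2}\}$. In particular,*

$$
-1.85\ \le\ \ell_d-\ell_{\rm tree}\ \le\ 0.73\qquad\text{for all }3\le d\le\infty .
$$

*(ii) For $d\in\{1,2\}$, $|\ell_d-\ell_{{\rm tree}(2^d)}|$ is at most an absolute constant.*

*(iii) Suppose that $\mathbf h$ is uniform, $n\le N$, and $\mathbf C_X/N$ is doubly stochastic with mean row entropy $\log\xi$ (perplexity $\xi$). Then*

$$
\ell_{\rm tree}-1.85\ \le\ \ell_2\ \le\ \ell_{\rm tree}+1+\log(1+\ell_{\rm tree}+\log\xi).
$$

The losses themselves can be of order $\log n$ (Section 4), while none of these inequalities involves $n$ or $N$. Both conversions in (i) are explicit. An embedding is cut by random hyperplanes to give a dendrogram. A dendrogram is realized in high dimension and then projected at random.

The cutting step applies to any metric that embeds isometrically in $L^1$, including spheres and real hyperbolic spaces. With the Student kernel, these geometries therefore improve on $\mathbb R^3$ by at most $2.58$ nats. Part (i) also holds unchanged for the classical t-SNE loss, which omits self-pairs (Remark 1).

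## 3 The Roles of Dimension and Kernel

**The price of dimension.** Let $\Delta_d(n)$ be the supremum of $\mathcal L_d-\mathcal L_\infty$ over all inputs, with $n\ge 3$ prototypes.

**Theorem 2.** *Let $\kappa=\kappa_\alpha$ with $\alpha>0$. With error terms depending only on $\alpha$ and $d$,*

$$
\Delta_d(n)=\begin{cases}\big(1-\frac d{2\alpha}\big)\log n+O(1)&\text{if }d<2\alpha,\\ \log\log n+O(1)&\text{if }d=2\alpha,\\ O(1)&\text{if }d>2\alpha.\end{cases}
$$

*Moreover, there are absolute constants $c,C>0$ such that:*

*(a) if $\alpha=1$, $d\ge3$ and $n\ge Cd$, then $c/d\le\Delta_d(n)\le1/(d-2)$;*

*(b) if $\alpha\le1/4$, then $|\ell_d-\ell_{\rm tree}|\le C\alpha$ for all inputs, all couplings and all $d\ge1$.*

The same estimates hold for the supremum of $\mathcal L_d-\mathcal L_{\rm tree}$. Planar t-SNE lies exactly on the critical line, and any heavier power tail removes its dependence on $n$. By (b), neighbor embedding converges to dendrogram fitting as $\alpha\to0$, uniformly over all data, even in dimension one.

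**Arbitrary kernels.** A lighter tail can do better than any dendrogram, but it needs many dimensions.

**Theorem 3.** *There is an absolute constant $C$ such that, for every profile, dimension $d$, input and coupling,*

$$
\ell_{\rm tree}\le\ell_d+\tfrac d2\log d+Cd .
$$

*For the Gaussian profile and $d\to\infty$, there are inputs with $\mathcal L_{\rm tree}-\mathcal L_d\ge(\frac12-o(1))\,d\log d$.*

With Theorem 1, this shows that no profile in two or three dimensions beats three-dimensional t-SNE by more than a constant, even if the profile is tuned to the data.

**Theorem 4.** *For a profile $\kappa$, the following are equivalent.*

*(a) $\kappa$ is doubling, that is, $\inf_{r>0}\kappa(2r)/\kappa(r)>0$.*

*(b) There are finite $d$ and $B$ such that $\mathcal L_d\le\mathcal L_\infty+B$ for all inputs and all $n$.*

*(c) There is a finite $B$ such that $\mathcal L_{\rm tree}\le\mathcal L_\infty+B$ for all inputs and all $n$.*

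Heavy tails were introduced to relieve the lack of room in low dimension [3]. Property (b) is a uniform version of that goal. Theorem 4 says that a kernel achieves it if and only if it never captures more than a dendrogram does, up to a constant.

**Related work.** The framework is that of [1] and its sequel [2], whose guarantees concern the tightness of the GW relaxation. Positive results for t-SNE [5, 6] assume well-separated clusters. The link between heavy tails and hierarchy was observed experimentally in [7, 8]. Our dendrogram objective is a monotone relative of hierarchical random graphs [9] and of the tree sampling divergence [10].

The closest theoretical work is that of Calder, Huang, Murray and Pickarski [11]. They derive continuum limits of the t-SNE energy along regular maps, find that the repulsion changes form between dimensions two and three, and show that cutting the data lowers the energy. Li and Mossel [12] give nearly equidistant inputs with loss bounded away from zero in fixed dimension. Snoeck, Bergam and Verma [13] show that preserving all neighborhoods of a typical graph requires dimension $\Omega(\log n)$. We know of no earlier comparison of optimal losses, across dimensions or with dendrograms, that holds for all inputs up to an additive constant.

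Several tools are borrowed. Controlling an energy under random projection is Kaufman's method [14]. Cutting at exponential times underlies STIT tessellations and the Mondrian process [15, 16]. Approximating metrics by random ultrametrics is due to Bartal [17], and costs a factor of order $\log n$ in expected distance [18]. The KL loss sees only the logarithm of the stretch and one negative moment, which is why $n$ disappears here.

## 4 Extremal Inputs

The lower bounds come from three inputs, each with uniform $\mathbf h$ and $n=N$. They hold against all soft couplings and both normalizations.

| Input | Favors | Used for |
|---|---|---|
| Lazy complete graph $\delta n\mathbf I+(1-\delta)\mathbf{11}^\top$ | a dendrogram over $\mathbb R^d$ | Theorem 2 |
| Noisy hypercube | a Gaussian kernel in $\mathbb R^d$ over dendrograms | Theorem 3 |
| Rook's graph | non-doubling kernels over dendrograms | Theorem 4 |

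**What does the embedding tell the clustering?** The experiments of [1] indicate that assignments benefit from seeing the embedding. Theorem 1 identifies what they see. A coupling that is optimal for t-SNE prototypes in any dimension $d\ge3$ is within $2.58$ nats of optimal for the dendrogram objective, and conversely. Up to that constant, the embedding only asks that the clusters fit into a hierarchy.

This requirement can be costly. On a $q\times q$ board, let a neighbor be a random square of the same row or of the same column, with equal probability. An unconstrained target has loss $0$, and a Gaussian kernel in unrestricted dimension has loss at most $\log4$. Every dendrogram has loss at least $\frac14\log n-1.04$ (Remark 2). Hence t-SNE has loss at least $\frac14\log n-2.9$ in every dimension.

## 5 Concluding Remarks

For the KL loss, the tail of the kernel governs the passage from clustering to DR. With a power tail $r^{-2\alpha}$, all dimensions above $2\alpha$ are equivalent to each other and to hierarchical clustering, up to a constant. These statements concern losses and couplings. They do not describe the appearance of a plot or the path of gradient descent, and the constants may be comparable to the loss itself on small datasets. The optimal constants in Theorem 1 remain open.

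## A Rounding between Embeddings and Dendrograms

Fix $\mathbf T$ and $\mathbf a$, and write

$$
\mathbf p=\mathbf T^\top\mathbf C_X\mathbf T,\qquad \bar{\mathbf h}=\mathbf T^\top\mathbf 1,\qquad w_k=a_k\bar h_k,\qquad M(\mathbf K)=\sum_{k,l}w_kw_lK_{kl}.
$$

The matrix $\mathbf p$ is a symmetric probability distribution on pairs. Its marginals equal $\bar{\mathbf h}$ when $\mathbf C_X\mathbf h=\mathbf 1$. Let $I=\sum_{ij}h_ih_j[\mathbf C_X]_{ij}\log[\mathbf C_X]_{ij}$. For $\overline C_{kl}=a_ka_lK_{kl}$, expanding the loss gives $\mathcal E=I-\sum p_{kl}\log\overline C_{kl}-1+M(\mathbf K)$. The best rescaling of $\mathbf a$ makes $M=1$, and the loss is then

$$
I-G(\mathbf K),\qquad G(\mathbf K)=\sum_{k,l}p_{kl}\log(a_ka_lK_{kl})-\log M(\mathbf K).\tag{1}
$$

We call $G$ the *gain*. It is invariant under rescaling of $\mathbf a$. All our kernels have unit diagonal, so

$$
M(\mathbf K)\ge\sum_kw_k^2\ge\frac1n\Big(\sum_kw_k\Big)^2\ge\frac1n\exp\Big(2\sum_k\bar h_k\log a_k\Big).\tag{2}
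$$

We write $r_{kl}=\|z_k-z_l\|$ and allow ultrametrics to vanish on distinct indices. A profile applied to an ultrametric gives a dendrogram.

**Lemma 1.** *Let $\mathbf K'$ be a random kernel with $\mathbb E\sum p_{kl}\log K'_{kl}\ge\sum p_{kl}\log K_{kl}-c_1$ and $\mathbb EM(\mathbf K')\le e^{c_2}M(\mathbf K)$. Then $\mathbb EG(\mathbf K')\ge G(\mathbf K)-c_1-c_2$.*

*Proof.* Use $\mathbb E\log M\le\log\mathbb EM$ in (1). ∎

We say that such a replacement *costs* at most $c_1+c_2$.

**Lemma 2.** *Fix Euclidean points $z_1,\dots,z_n$ and $\sigma>0$.*

*(i) There are random points in $\mathbb R^d$ whose $(k,l)$ distance has the law of $\sigma\chi_d\,r_{kl}$, for each pair.*

*(ii) There is a random ultrametric whose $(k,l)$ entry has the law of $\sigma r_{kl}/E$, for each pair, where $E$ is a standard exponential variable.*

*(iii) Every dendrogram is the $\kappa_\alpha$-kernel of a Euclidean configuration, for every $\alpha>0$.*

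*Proof.* For (i), apply a matrix with $d$ rows and independent $\mathcal N(0,\sigma^2)$ entries.

For (ii), let $g$ be a standard Gaussian vector. Then $r_{kl}$ is proportional to the expected length of the interval between $\langle g,z_k\rangle$ and $\langle g,z_l\rangle$. Grouping hyperplanes by the cut they induce gives

$$
r_{kl}=\sum_{S\subset[n]}\nu_S\,\mathbb 1[S\text{ separates }k,l],\qquad\nu_S\ge0.
$$

Give each $S$ an independent exponential clock of rate $\nu_S$. Let $\tau_{kl}$ be the first time at which a cut separating $k$ and $l$ rings. It is exponential with rate $r_{kl}$, and infinite if $r_{kl}=0$. A cut separating $k$ from $l$ separates one of them from $m$, so $\tau_{kl}\ge\min(\tau_{km},\tau_{ml})$. Take the ultrametric $\sigma/\tau_{kl}$.

For (iii), the matrix $(U_{kl}^{-1/\alpha}-1)$ is a nonnegative combination of the indicators $\mathbb 1[k,l\text{ lie in different blocks}]$ of the level partitions. Each indicator is a squared Euclidean distance matrix, and hence so is the combination. ∎

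**Lemma 3.** *Replace $K_{kl}=\kappa(r_{kl})$ by a random kernel whose $(k,l)$ entry has the law of $\kappa(\lambda r_{kl})$, for a positive random variable $\lambda$.*

*(i) If $\kappa=\kappa_1$ and $\mathbb E\lambda^{-2}=1$, the cost is at most $\mathbb E\log\lambda^2$.*

*(ii) If $\kappa(tr)\ge A^{-1}t^{-\beta}\kappa(r)$ for all $t\ge1$ and $r\ge0$, the cost is at most*

$$
2\log A+\beta\,\mathbb E\log_+\lambda+\log\mathbb E\max(1,\lambda^{-\beta}).
$$

*Proof.* For (i), put $\eta=\lambda^{-2}$, so that $\kappa_1(\lambda r)=\eta/(\eta+r^2)$. This is concave in $\eta$, so its mean is at most $\kappa_1(r)$. Also

$$
\mathbb E\log\kappa_1(\lambda r)=\mathbb E\log\eta-\mathbb E\log(\eta+r^2)\ge\mathbb E\log\eta+\log\kappa_1(r).
$$

For (ii), use $A^{-1}\max(1,\lambda)^{-\beta}\le\kappa(\lambda r)/\kappa(r)\le A\max(1,\lambda^{-\beta})$. In both cases Lemma 1 applies. ∎

**Proof of Theorem 1(i).** Lemma 2(iii) gives $\ell_\infty\le\ell_{\rm tree}$. Apply Lemma 2(ii) and Lemma 3(i) with $\lambda=\sqrt2/E$. We have $\mathbb E\lambda^{-2}=1$, and the cost is at most $\log2+2\gamma<1.85$, where $\gamma$ is Euler's constant.

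For $d\ge3$, apply Lemma 2(i) with $\lambda^2=\chi_d^2/(d-2)$. Again $\mathbb E\lambda^{-2}=1$. The cost is at most $\psi(d/2)-\log(d/2-1)$, where $\psi$ is the digamma function. This is below $1/(d-2)$ because $\psi(y+1)<\log y+1/(2y)$. For $d=3$ it equals $2-\gamma-\log2<0.73$, and $\ell_d$ is nonincreasing in $d$. ∎

**Proof of Theorem 1(ii).** The dyadic cubes of side at least $1$ in a large dyadic cube form a complete $2^d$-ary tree. Let $j_{kl}$ be the least $j\ge0$ such that $z_k$ and $z_l$ share a cube of side $2^j$, and put $U_{kl}=4^{-j_{kl}}$. Since $r_{kl}\le\sqrt d\,2^{j_{kl}}$,

$$
U_{kl}\le(1+d)K_{kl}.\tag{3}
$$

Given an embedding, translate it into $[0,2^m)^d$ and add a uniform random vector of that cube. Then $\mathbb P(j_{kl}>i)\le\sqrt d\,r_{kl}2^{-i}$ for all $i\ge0$. So $\mathbb Ej_{kl}\le\max\{0,\log_2(\sqrt d\,r_{kl})\}+3$, and $\mathbb E\log U_{kl}\ge\log K_{kl}-\log(64d)$. By (3) and Lemma 1, passing to $\mathbf U$ has bounded cost.

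Conversely, given a regular dendrogram, place each prototype at the center of the unit cube representing its leaf. Inequality (3) controls the first term of $G$. For the second, note that $K_{kl}\le4\sum_{i\ge0}4^{-i}\mathbb 1[r_{kl}<2^i]$. Points at distance below $2^i$ lie in equal or touching cubes $Q,Q'$ of side $2^i$, and $2w(Q)w(Q')\le w(Q)^2+w(Q')^2$. Hence

$$
M(\mathbf K)\le4\cdot3^d\sum_{i\ge0}4^{-i}\sum_{k,l}w_kw_l\mathbb 1[j_{kl}\le i]=\tfrac{16}3\,3^dM(\mathbf U).\qquad∎
$$

**Proof of Theorem 1(iii).** The lower bound follows from (i). For the upper bound, fix a dendrogram $\mathbf U$ and a scaling with loss $F=I-G(\mathbf U)$. Let $\Lambda=\sum p_{kl}\log(1/U_{kl})$. Here $I=\log N-\log\xi$ and $\mathbf p$ has marginals $\bar{\mathbf h}$. So (1) and (2) give $\Lambda\le F+\log\xi$.

For $\varepsilon>0$, the entrywise power $\mathbf K=\mathbf U^{1+\varepsilon}$ is a dendrogram. Realize it by Lemma 2(iii) and project to the plane with $\lambda^2=\chi_2^2/2$, a standard exponential variable. Call the resulting kernel $\mathbf K'$. Jensen's inequality gives $\mathbb E\log K'_{kl}\ge(1+\varepsilon)\log U_{kl}$. An exponential variable stochastically dominates a uniform one on $[0,1]$, so for $s>0$,

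$$
\mathbb E\frac1{1+s\lambda^2}\le\frac{\log(1+s)}s\le\frac{1+\log(1+s)}{1+s}.
$$

With $x=\log(1/U_{kl})$, this yields

$$
\mathbb EK'_{kl}\le U_{kl}\,e^{-\varepsilon x}\big(1+(1+\varepsilon)x\big)\le(1+1/\varepsilon)\,U_{kl}.
$$

The cost is at most $\varepsilon\Lambda+\log(1+1/\varepsilon)$. Its infimum over $\varepsilon$ is at most $1+\log(1+\Lambda)$. ∎

**Remark 1 (omitting self-pairs).** The classical t-SNE loss has the form (1) with $\mathbf T=\mathbf I/N$ and with $M$ summed over $k\ne l$. The proof of (i) is entrywise, so it applies unchanged.

Part (iii) also extends, for constant $\mathbf a$. Let $t=\frac1N\sum_{k\neq l}U_{kl}$, so that $F=\sum p_{kl}\log(t/U_{kl})-\log\xi$. Replace the off-diagonal entries of $\mathbf U$ by $\min(1,U_{kl}/t)$. Since $\log_+(U_{kl}/t)\le\sum_{m\ne k}U_{km}/t$, the new dendrogram has $\Lambda\le F+\log\xi+1$. Its off-diagonal sum is at most $N$, so its loss is at most $F+1$. The planar loss is therefore at most $F+2+\log(2+F+\log\xi)$.

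## B The Price of Dimension

Here $\kappa=\kappa_\alpha$ and $\theta=d/(2\alpha)$. Positive constants $c,C$ may change from line to line. They may depend on $\alpha$ and $d$, except in parts (a) and (b).

**Upper bounds in Theorem 2.** Lemma 3(ii) applies with $A=1$ and $\beta=2\alpha$. For $\lambda=\chi_d$ the cost is finite when $d>2\alpha$.

If $\alpha\le1/4$, then $\log\mathbb E\max(1,\lambda^{-\beta})\le2\beta\log\mathbb E\max(1,\lambda^{-1/2})$. So both $\lambda=\chi_1$ and $\lambda=1/E$ cost $O(\alpha)$. Thus $\ell_d$ and $\ell_{\rm tree}$ lie in $[\ell_\infty,\ell_\infty+C\alpha]$, which proves (b). The upper bound in (a) is part of Theorem 1.

For $\theta\le1$, project with $\lambda^2=\chi_d^2/d$. Jensen's inequality gives $\mathbb E\log K'_{kl}\ge\log K_{kl}$. Put $\varphi(x)=x^\theta$ if $\theta<1$, and $\varphi(x)=x\log(e/x)$ if $\theta=1$. The density of $\lambda^2$ is at most $Cx^{d/2-1}$. Splitting at $\lambda=1$, we get for $r\ge1$

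$$
\mathbb E\kappa(\lambda r)\le\kappa(r)+Cr^{-d}\int_0^{r^2}y^{d/2-1}(1+y)^{-\alpha}\,dy\le C\varphi(\kappa(r)).
$$

The final bound is trivial for $r\le1$. Normalize $\sum w_k=1$. Concavity of $\varphi$ gives $\mathbb EM(\mathbf K')\le C\varphi(M(\mathbf K))$. Since $M(\mathbf K)\ge1/n$ and $\varphi(x)/x$ decreases, the cost is at most $\log(n\varphi(1/n))+C$. This gives the first two upper bounds. ∎

**Entropy and repulsion.** The lower bounds use the logarithmic Hardy-Littlewood-Sobolev inequality [19]: every bounded, compactly supported probability density $f$ on $\mathbb R^d$ satisfies

$$
-\int f\log f\le d\iint f(x)f(y)\log\|x-y\|\,dx\,dy+C.
$$

For finitely supported probability measures, let $H(\mu)$ be the entropy of the unit lattice cube containing $X\sim\mu$. Let $A(\mu,\nu)=\frac d2\mathbb E\log(1+\|X-Y\|^2)$, with $X\sim\mu$ and $Y\sim\nu$ independent.

**Lemma 4.** *If $m$ is the largest $\mu$-mass of a unit lattice cube, then $H(\mu)\le(1-m/3)A(\mu,\mu)+C$.*

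*Proof.* Spreading the mass of each cube uniformly changes distances by at most $2\sqrt d$. The cited inequality thus gives $H(\nu)\le A(\nu,\nu)+C$ for every $\nu$.

The case $m=1$ is trivial. Otherwise write $\mu=m\mu_1+(1-m)\mu_2$, where $\mu_1$ is $\mu$ conditioned on a heaviest cube. The weights $(1+\|y-x\|^2)^{-2d/3}$, over cube centers $y$, have a sum bounded uniformly in $x$. Gibbs' inequality, averaged over $x\sim\mu_1$, gives $H(\mu_2)\le\frac43A(\mu_1,\mu_2)+C$. Therefore

$$
A(\mu,\mu)\ge(1-m)^2A(\mu_2,\mu_2)+2m(1-m)A(\mu_1,\mu_2)\ge(1+\tfrac m2)(1-m)H(\mu_2)-C.
$$

Conclude with $H(\mu)\le\log2+(1-m)H(\mu_2)$ and $(1+m/2)^{-1}\le1-m/3$. ∎

**Lemma 5.** *Let $\mathbf K$ come from points of $\mathbb R^d$. Normalize $\sum\bar h_k\log a_k=0$, and put $\Lambda=\sum\bar h_k\bar h_l\log(1/K_{kl})$. Then $M(\mathbf K)\ge ce^{-\theta\Lambda}$. If $\theta=1$, then $M(\mathbf K)\ge c(1+\Lambda)e^{-\Lambda}$.*

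*Proof.* Let $\mu=\sum\bar h_k\delta_{z_k}$, so that $A(\mu,\mu)=\theta\Lambda$. Let $H_j$ and $m_j$ be the entropy and the largest mass of the dyadic cubes of side $2^j$. Jensen's inequality, first within each cube and then across cubes, gives

$$
\sum_Qw(Q)^2\ge\sum_Q\mu(Q)\exp\big(\log\mu(Q)+2\,\mathbb E[\log a\mid Q]\big)\ge e^{-H_j}.
$$

The kernel is bounded below within a unit cube. So $M\ge ce^{-H_0}$, and Lemma 4 gives the first claim.

Now let $\theta=1$ and $x_j=jd\log2$. We have $K_{kl}\ge c\sum_{j\ge0}e^{-x_j}\mathbb 1[z_k,z_l\text{ share a cube of side }2^j]$, and hence

$$
M\ge c\sum_{j\ge0}e^{-x_j-H_j}.
$$

Let $r$ be the distance between two independent samples of $\mu$, and let $A_j=\frac d2\mathbb E\log(1+4^{-j}r^2)$. Then $A_j+x_j=\frac d2\mathbb E\log(4^j+r^2)$. Splitting at $r=2^j$ and using $\mathbb P(r<2^j)\le3^dm_j$ gives

$$
\Lambda\le A_j+x_j\le\Lambda+3^dm_jx_j+C.
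$$

Lemma 4 at scale $2^j$ now yields

$$
H_j+x_j\le\Lambda+m_j\Big(3^dx_j-\frac{\Lambda-x_j}3\Big)+C.
$$

This is at most $\Lambda+C$ whenever $x_j\le\Lambda/(3^{d+1}+1)$. At least $c(1+\Lambda)$ indices $j$ satisfy that condition. ∎

**Lower bounds for $d\le2\alpha$.** Take $N=n$, uniform $\mathbf h$, and

$$
\mathbf C_X=\delta n\mathbf I+(1-\delta)\mathbf{11}^\top,\qquad0<\delta<1.\tag{4}
$$

This is a multiple of a dendrogram, so $\mathcal L_{\rm tree}=\mathcal L_\infty=0$. Also $I\ge\delta\log(\delta n)+(1-\delta)\log(1-\delta)\ge\delta\log n-\log2$.

For any coupling, $\mathbf p$ has marginals $\bar{\mathbf h}$ and $p_{kl}\ge(1-\delta)\bar h_k\bar h_l$. In the notation of Lemma 5, every embedding therefore satisfies

$$
G\le-(1-\delta)\Lambda-\log M.
$$

If $\theta<1$, choose $\delta=1-\theta$. Lemma 5 gives $G\le C$, so $\mathcal L_d\ge(1-\theta)\log n-C$.

If $\theta=1$, choose $\delta=\log\log n/\log n$ and put $\Lambda_0=\log n/(1-\delta)$. For $\Lambda\ge\Lambda_0$, inequality (2) gives $G\le0$. For $\Lambda\le\Lambda_0$, Lemma 5 gives $G\le\delta\Lambda-\log(1+\Lambda)+C$. This function of $\Lambda$ is convex. It is at most a constant at both $0$ and $\Lambda_0$, since $\delta\Lambda_0=\log\log n+O(1)$. Hence $\mathcal L_d\ge\log\log n-C$. ∎

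The remaining bound uses a standard four-point inequality [20].

**Lemma 6.** *Let $s$ be positive and symmetric, with $s_{kl}\le\beta\max(s_{km},s_{ml})$ for all indices. For any positive $b_k$, the matrix $R_{kl}=b_kb_ls_{kl}$ satisfies*

$$
R_{kl}R_{uv}\le\beta^2\max(R_{ku}R_{lv},\,R_{kv}R_{lu}).
$$

*Proof.* The factors $b$ cancel. By symmetry, assume that $s_{ku}$ is the least of $s_{ku},s_{lv},s_{kv},s_{lu}$. Then $s_{kl}\le\beta s_{lu}$ and $s_{uv}\le\beta s_{kv}$. ∎

**Lower bound in Theorem 2(a).** Take (4) with $\delta=1/2$, and any feasible $(\overline{\mathbf C},\mathbf T)$ in dimension $d$ with loss $\varepsilon$. The matrix $R_{kl}=1/(2\overline C_{kl})=(1+r_{kl}^2)/(2a_ka_l)$ has rank at most $d+2$. Write $L_{\rm KL}(x,y)=x\phi(x/y)$, where

$$
\phi(t)=\log t-1+1/t\ge c\min\{1,(t-1)^2\}.
$$

The input pairs with $i=j$ have total weight $1/n$. The loss on the other pairs thus gives

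$$
\sum_{k,l}\bar h_k\bar h_l\min\{1,(R_{kl}-1)^2\}\le\eta:=C\varepsilon+1/n.\tag{5}
$$

It suffices to prove $\eta\ge c/d$, so we may assume that $\eta$ is below a small absolute constant.

Let $B=\{k:R_{kk}>1/2\}$. On $B\times B$ we have $R_{kl}\ge\sqrt{R_{kk}R_{ll}}>1/2$. The loss on the pairs $i=j$ gives

$$
\varepsilon\ge\frac{n+1}2\,\phi(2)\sum_i\Big(\sum_{k\in B}T_{ik}\Big)^2\ge\frac{\phi(2)}2\,\bar h(B)^2 .
$$

Hence $\bar h(B)\le1/4$.

Call $u$ typical if $\bar h\{k:R_{ku}\notin[\frac12,2]\}\le1/8$. By (5), atypical indices have mass at most $32\eta$. So there are typical $u,v$ with $R_{uv}\ge1/2$. The set $S=\{k\notin B:R_{ku},R_{kv}\le2\}$ has mass at least $1/2$. Lemma 6 with $\beta=4$ gives $R_{kl}\le128$ on $S\times S$.

We finish with the trace bound on rank, as in [21]. The symmetric matrix $V_{kl}=\sqrt{\bar h_k\bar h_l}\,(1-R_{kl})$ on $S$ has rank at most $d+3$ and trace at least $1/4$. By (5), $\|V\|_F^2\le127^2\eta$. The inequality $(\operatorname{Tr}V)^2\le\operatorname{rank}(V)\|V\|_F^2$ gives $\eta\ge c/d$. ∎

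## C General Profiles

### C.1 Proof of Theorem 3

**Upper bound.** We use the following result of [22]. For every finite subset of $\mathbb R^d$ and every $D>0$, there is a random partition into sets of diameter at most $D$ that separates points at distance $r$ with probability at most $C\sqrt d\,r/D$.

Draw such a partition for each $D=2^j$, $j\in\mathbb Z$. Let $u_{kl}=2^{j+1}$, where $j$ is the largest scale separating $z_k$ and $z_l$. This scale exists almost surely when $r_{kl}>0$, and we put $u_{kl}=0$ otherwise. Then $u$ is an ultrametric with $u_{kl}\ge r_{kl}$ and $\mathbb P(u_{kl}>t)\le4C\sqrt d\,r_{kl}/t$. Hence $\mathbb E\log(u_{kl}/r_{kl})\le\frac12\log d+O(1)$.

Define the profile $\tilde\kappa(t)=\sup_{0<s\le1}s^{d+1}\kappa(st)$ and the dendrogram $U_{kl}=\tilde\kappa(u_{kl})$. Taking $s=r_{kl}/u_{kl}$ gives

$$
\mathbb E\log U_{kl}\ge\log K_{kl}-(d+1)\big(\tfrac12\log d+O(1)\big).\tag{6}
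$$

To bound $M(\mathbf U)$, let $W(t)=\sum w_kw_l\mathbb 1[r_{kl}\le t]$ and $\lambda\ge1$. Partition the points into the Voronoi cells of a maximal $t/2$-separated subset. Each cell has diameter at most $t$. By a volume count, it lies within distance $\lambda t$ of at most $(9\lambda)^d$ cells. Thus

$$
W(\lambda t)\le(9\lambda)^d\sum_Qw(Q)^2\le(9\lambda)^dW(t).
$$

Taking limits gives the same comparison at $t=0$, and with strict inequalities in the definition of $W$. Integrating over the level sets of $\kappa$ yields $\sum w_kw_l\kappa(r_{kl}/\lambda)\le(9\lambda)^dM(\mathbf K)$. Finally,

$$
U_{kl}\le\tilde\kappa(r_{kl})\le\sum_{m\ge1}2^{-(m-1)(d+1)}\kappa(2^{-m}r_{kl}),
$$

so $M(\mathbf U)\le2\cdot18^dM(\mathbf K)$. Combine this with (6) in Lemma 1. ∎

**Lower bound.** Let $m=\lceil d/\log d\rceil$ and $n=N=2^{dm}$. Let $x$ be uniform on $\{0,1\}^{d\times m}$, and obtain $x'$ by flipping each bit independently with probability $1/(2m)$. Take $\mathbf C_X$ to be the density of $(x,x')$ with respect to the uniform law on pairs.

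Embed $x$ by its row sums $z\in\mathbb Z^d$, with $\kappa(r)=e^{-r^2}$, $\mathbf a=\mathbf 1$ and $\mathbf T=\mathbf I/N$. Then $\mathbb E\|z-z'\|^2=d/2$. For two independent samples, the coordinates of their difference are independent and have atoms of size at most $m^{-1/2}$. As $\sum_{j\in\mathbb Z}e^{-j^2}<2$, we get $M\le(2/\sqrt m)^d$. So this embedding has gain at least $\frac d2\log m-2d$.

It remains to show that every dendrogram has gain $O(d)$. Put $\rho=1-1/m$. Two-function hypercontractivity [23] states that $\mathbb E f(x)g(x')\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. Fix any coupling. For sets $A,B$ of prototypes, apply this to $f(i)=\sum_{k\in A}T_{ik}/h_i$ and $g(i)=\sum_{k\in B}T_{ik}/h_i$, which take values in $[0,1]$. We obtain

$$
p(A\times B)\le\big(\bar h(A)\bar h(B)\big)^{(1+s)/2},\qquad s=\frac1{2m-1}.\tag{7}
$$

Let $\overline C_{kl}=a_ka_lU_{kl}$ with $M(\mathbf U)=1$, and fix $\lambda\ge1$. Call $k$ good if $\sum_l\overline C_{kl}\bar h_l\le\sqrt\lambda$ and $\bar h_k\ge1/(n\sqrt\lambda)$. The other indices have mass at most $2/\sqrt\lambda$. A good index has $a_k^2\bar h_k\le\sqrt\lambda$, so $a_k\le\sqrt{n\lambda}$. If $k,l$ are good and $\overline C_{kl}>\lambda$, it follows that $a_k,a_l\in(\sqrt{\lambda/n},\sqrt{n\lambda}]$.

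Split the good indices in this range into $J=dm$ classes $V_i$, on which $a_k\in(b_i/2,b_i]$. Fix $i,j$ and put $t=\lambda/(b_ib_j)$. A pair in $V_i\times V_j$ with $\overline C_{kl}>\lambda$ has $U_{kl}>t$, so it lies in one block $S$ of the level-$t$ partition. On $(S\cap V_i)\times(S\cap V_j)$ all entries of $\overline{\mathbf C}$ exceed $\lambda/4$. When both factors are nonempty, goodness forces each to have mass at most $4/\sqrt\lambda$. By (7), this rectangle has $p$-mass at most

$$
(4/\sqrt\lambda)^s\cdot\tfrac12\big(\bar h(S\cap V_i)+\bar h(S\cap V_j)\big).
$$

Sum over $S,i,j$ and add the pairs with an index that is not good. This gives $p\{\overline C>\lambda\}\le8J\lambda^{-s/2}$. Therefore

$$
G\le\int_0^\infty\min\{1,8Je^{-sy/2}\}\,dy\le4m\big(1+\log(8dm)\big)=O(d).\qquad∎
$$

### C.2 Proof of Theorem 4

The *rook input* is uniform on triples $(u,v,\omega)\in[q]\times[q]\times[m]$, with affinity $\frac q2(\mathbb 1[u=u']+\mathbb 1[v=v'])$.

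**Lemma 7.** *On the rook input, every dendrogram has gain at most $\frac12\log(2q)$, for every coupling and scaling.*

*Proof.* Normalize $M=1$. Draw $u,u',v,v'$ independently and uniformly. Form four samples with first coordinates $(u,v)$, $(u,v')$, $(u',v')$, $(u',v)$ and independent uniform third coordinates. Assign them to prototypes independently, using the normalized rows of $\mathbf T$. Let $c_{ij}$ be the entry of $\overline{\mathbf C}$ between corners $i$ and $j$.

Two sides of this rectangle are random row pairs and two are random column pairs. Hence $4G=\mathbb E\log(c_{12}c_{34}c_{14}c_{23})$. The law of each side has density at most $q$ with respect to an independent pair, so each of these four entries has mean at most $q$. Each diagonal is an independent pair, so $\mathbb Ec_{13}=\mathbb Ec_{24}=1$.

Lemma 6 with $s=1/U$ and $\beta=1$ gives $\min(c_{12}c_{34},c_{14}c_{23})\le c_{13}c_{24}$. The maximum of the same two products is at most $\big(\frac12(c_{12}+c_{34}+c_{14}+c_{23})\big)^2$. Multiply the two bounds, take logarithms and apply Jensen's inequality. This gives $4G\le2\log(2q)$. ∎

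**(a) implies (b).** A doubling profile satisfies the hypothesis of Lemma 3(ii) for some $A$ and $\beta$. Projection to any dimension $d>\beta$ then has bounded cost.

**(b) implies (c).** This follows from the upper bound in Theorem 3.

**(c) implies (a).** Let $f(s)=-\log\kappa(\sqrt s)$. Fix $s\ge0$ and $t>0$, and put

$$
x=f(s+t)-f(s),\qquad y=f(s+2t)-f(s+t).
$$

Embed the rook input, with $n=N$, $\mathbf a=\mathbf 1$ and $\mathbf T=\mathbf I/N$, in a product of simplices with squared distances

$$
t\,\mathbb 1[u\ne u']+t\,\mathbb 1[v\ne v']+s\,\mathbb 1[\omega\ne\omega'].
$$

Pairs of positive affinity have squared distance at most $s+t$. Also

$$
M\le m^{-1}+q^{-2}e^{-f(s)}+2q^{-1}e^{-f(s+t)}+e^{-f(s+2t)},
$$

where the term $m^{-1}$ can be dropped if $s=0$. By (c) and Lemma 7, the gain is at most $\frac12\log(2q)+B$. Letting $m\to\infty$ gives, for every integer $q\ge1$,

$$
q^{-2}e^x+2q^{-1}+e^{-y}\ge e^{-B}(2q)^{-1/2}.
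$$

Choose $q=\lceil C_Be^{2x/3}\rceil$. Since $x\ge0$, a large enough $C_B$ makes the first two terms sum to at most half the right side. It follows that

$$
y\le x/3+B',\tag{8}
$$

where $B'\ge0$ depends only on $B$.

Let $D(t)=f(2t)-f(t)$. Apply (8) with $s=t$ and with $s=2t$, and add the two increments. This gives

$$
D(2t)\le\tfrac49D(t)+\tfrac73B'.
$$

Since $D\le f(2)$ on $(0,1]$, induction shows that $D\le\max\{f(2),\frac{21}5B'\}$ everywhere. Thus $\log(\kappa(r)/\kappa(2r))=D(r^2)+D(2r^2)$ is bounded, and $\kappa$ is doubling. ∎

**Remark 2.** Take $m=1$, so that $n=q^2$ and $\log(q/2)\le I\le\log q$. With $\kappa(r)=e^{-r^2}$, $s=0$ and $t=\log q$, the embedding above has gain at least $\log(q/4)$, and hence loss at most $\log4$. By Lemma 7, every dendrogram has loss at least $\frac14\log n-\frac32\log2$. These are the values quoted in Section 4.
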